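# A short proof of the Hausdorff bound for length-constrained curve estimation

Claude

*Autonomous unpublished manuscript*

Delattre and Fischer (2024) bound the Hausdorff error of a length-constrained $L^q$ estimator of a curve observed with additive noise. The curve is injective, with constant speed and positive reach. The sampling distributions are bounded below by a multiple of the Lebesgue measure, and the errors are independent, with known moment bounds in $L^{2q}$. We give a short, self-contained proof of their theorem, under the same assumptions and with smaller constants. It consists of a counting argument at one fixed scale and one comparison of volumes.

**Keywords** – Curve estimation, principal curves, reach, volume of tubes.

**2020 Mathematics Subject Classification:** 62G05

## 1 Introduction

### 1.1 Overview of the result and of the proof

Suppose that we observe
$$X_i=g(U_i)+\xi_i,\qquad i=1,\dots,n,$$
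where $g:[0,1]\to\mathbb R^d$ is an unknown injective curve with constant speed and positive reach. The $U_i$ are independent, with distributions bounded below by a multiple of the Lebesgue measure. The $\xi_i$ are independent, with known bounds on the mean and variance of $|\xi_i|^q$. To estimate the image of $g$, Delattre and Fischer (2024) fit curves of increasing length to the data and stop when the $L^q$ fitting error reaches the noise level. Their main result, Theorem 3.1, is an explicit bound on the Hausdorff error of this procedure.

This note gives a simpler proof of that result. The division into two one-sided distances is theirs, and so is the idea of discarding a remote part of the estimator and comparing volumes of tubes. The simplifications are the following.

To show that the estimator passes near every point of $g$, the original proof establishes an exponential inequality for the process $(t,x)\mapsto \frac1n\sum_i(x-|U_i-t|)_+^q$. It makes this inequality uniform in both variables, inverts it at a random scale, and adds a bound on the maximal spacing of the $U_i$. None of these steps is needed. We fix one deterministic length $h$ and cover $[0,1]$ by intervals of that length. Each of them contains more sample points than there are badly fitted points in the whole sample, so each contains a well fitted point.

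To show that the estimator stays near $g$, the original proof makes separate computations according to whether one or two arcs remain after the remote part is discarded. With two arcs, it estimates the overlap of their tubes through the volume of hyperspherical caps and a convexity argument. We use only that this overlap contains a ball centered on $g$. One inequality then handles both cases.

The original proof also quotes two results on the volume of tubes. We prove both in Lemma 3.2, starting from the definition of the reach.

### 1.2 Related work

Principal curves of bounded length go back to Kégl et al. (2000). Delattre and Fischer (2019) use them to obtain consistency under small noise, with no reach assumption and no rate. Rates for other estimators, under structural assumptions on the noise, are given by Genovese et al. (2012) for filaments and by Aamari and Levrard (2019) for manifolds. We know of no proof of the theorem considered here other than the original one.

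Our counting argument balances a spatial scale against the mass available at that scale. The same balance appears in the theory of the distance to a measure of Chazal et al. (2011).

The statement of Lemma 3.2 is known. Its equality case goes back to Hotelling (1939) and, for positive reach, to Federer (1959). For the inequality, see Naiman (1986) on the sphere and Mosconi and Tilli (2005) in Euclidean space. Basok et al. (2022) characterize the curves for which equality holds. The proof we include is a discrete form of the upcrossing method of Johnstone and Siegmund (1989). It also uses the classical observation that a small ball meets a set of positive reach in a connected set (Federer, 1959, Remark 4.15).

### 1.3 Organization of the paper

Section 2 contains the notation and the assumptions. In Section 3, we recall the estimator, state the bound, check that it contains the original one, and prove it.

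## 2 Notation and the model

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for an open ball and $\lambda$ for the Lebesgue measure. The unit ball of $\mathbb R^k$ has volume $\alpha_k$, with $\alpha_0=1$. For a nonempty set $A\subset\mathbb R^d$, let $d(x,A)=\inf_{y\in A}|x-y|$, and define the open tube
$$T(A,\rho)=\{x\in\mathbb R^d : d(x,A)<\rho\}.$$
The Hausdorff distance $d_H(A,A')$ is the larger of $\sup_{x\in A}d(x,A')$ and $\sup_{x\in A'}d(x,A)$.

For a compact set $A$, the condition $\operatorname{reach}(A)\ge\rho$ means that each point of $T(A,\rho)$ has exactly one nearest point in $A$. A curve is a continuous map $f:[0,1]\to\mathbb R^d$. Its image is $\operatorname{Im}f$ and its length is $\mathscr L(f)$.

### 2.2 The model

Fix $d\ge1$, $n\ge1$ and $q\in[1,\infty)$. The observations $X_i=g(U_i)+\xi_i$, $1\le i\le n$, satisfy the following assumptions.

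- The curve $g$ is injective, has finite length $\ell=\mathscr L(g)$ and is $\ell$-Lipschitz. Its image $\Gamma$ satisfies $\operatorname{reach}(\Gamma)\ge r$ for some $r\in(0,\infty)$.
- The $U_i$ are independent, with values in $[0,1]$ and distributions $\mu_i\ge c\lambda$ on $[0,1]$, where $c>0$.
- The $\xi_i$ are independent, with $E|\xi_i|^q\le m_q^q$ and $\operatorname{Var}(|\xi_i|^q)\le\sigma_q^{2q}$.

These conditions force $\ell>0$ and $c\le1$. The errors may depend on the $U_i$.

## 3 The error bound

### 3.1 The estimator and the main theorem

Fix $\gamma>0$, $\delta>0$ and $\varepsilon\in(0,1/2]$, and put
$$\Delta_n(f)=\Big(\frac1n\sum_{i=1}^n d(X_i,\operatorname{Im}f)^q\Big)^{1/q},\qquad s=\Big(m_q^q+n^{-1/2}(1/\varepsilon-1)^{1/2}\sigma_q^q\Big)^{1/q}.$$
For each $L\ge0$, let $\hat f_L$ be any curve with
$$\mathscr L(\hat f_L)\le L,\qquad \Delta_n(\hat f_L)\le\inf_{\mathscr L(f)\le L}\Delta_n(f)+\gamma .$$
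The estimator is $\hat f=\hat f_{\hat L}$, where
$$\hat L=\min\{L\in\delta\mathbb N:\ \Delta_n(\hat f_L)\le s+\gamma\}.$$
This minimum exists, because $\Delta_n$ vanishes on a polygonal line through the data.

**Theorem 3.1.** *Under the assumptions of Section 2.2, set $a=2s+\gamma$ and*
$$F_0=a+2\Big(\frac{2\ell a^q}{c}\Big)^{\frac1{q+1}}+\frac{8\ell\ln(n/\varepsilon)}{cn}.$$
*With probability at least $1-2\varepsilon$, for every $F\ge F_0$,*
$$d_H(\operatorname{Im}\hat f,\operatorname{Im}g)\le F\left[1+\frac{d\,\alpha_d}{\alpha_{d-1}}+\frac{(d-1)\ell}{r+F}\right]+\delta. \tag{3.1}$$

The theorem of Delattre and Fischer (2024) asserts (3.1) with probability larger than $1-3\varepsilon$, with $3$ in place of the first term in the bracket, for the value
$$F=a+\big((q+1)2^{q+3}\big)^{\frac1{q+1}}\Big(\frac{\ell a^q}{c}\Big)^{\frac1{q+1}}+16(q+1)\frac{\ell\ln(n^{2(q+1)}/\varepsilon)}{cn}.$$
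Since $2\cdot2^{1/(q+1)}=(2^{q+2})^{1/(q+1)}$, each of the three terms of this $F$ is at least the corresponding term of $F_0$. Theorem 3.1 therefore implies their statement in full.

### 3.2 Proof of Theorem 3.1

As in the original proof, we first record what the selection rule gives when the noise is not unusually large.

**Lemma 3.1.** *With probability at least $1-\varepsilon$,*
$$\mathscr L(\hat f)\le\ell+\delta\qquad\text{and}\qquad\frac1n\sum_{i=1}^n d(g(U_i),\operatorname{Im}\hat f)^q\le a^q. \tag{3.2}$$

*Proof.* The variable $Z=\frac1n\sum_i|\xi_i|^q$ has mean at most $m_q^q$ and variance at most $\sigma_q^{2q}/n$. Cantelli's inequality states that $P(Z-EZ>t)\le \operatorname{Var}Z/(\operatorname{Var}Z+t^2)$ for $t>0$. Taking $t=s^q-m_q^q$ gives $P(Z>s^q)\le\varepsilon$. This also holds when $\sigma_q=0$, since $Z$ is then almost surely constant.

Suppose that $Z\le s^q$. Then $\Delta_n(g)\le s$, so $\Delta_n(\hat f_L)\le s+\gamma$ for every $L\ge\ell$. Hence $\mathscr L(\hat f)\le\hat L\le\ell+\delta$. Moreover, $d(g(U_i),\operatorname{Im}\hat f)\le d(X_i,\operatorname{Im}\hat f)+|\xi_i|$. The second assertion follows from Minkowski's inequality, because $\Delta_n(\hat f)+Z^{1/q}\le a$. $\square$

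Next, we show that a good average fit forces a set to pass near every point of $\Gamma$.

**Proposition 3.1.** *With probability at least $1-\varepsilon$, every nonempty set $A\subset\mathbb R^d$ with $\frac1n\sum_i d(g(U_i),A)^q\le a^q$ satisfies $\sup_{x\in\Gamma}d(x,A)\le F_0$.*

*Proof.* Put
$$b=\Big(\frac{2\ell a^q}{c}\Big)^{\frac1{q+1}},\qquad h=\frac b\ell+\frac{8\ln(n/\varepsilon)}{cn},\qquad\text{so that}\quad F_0=a+b+\ell h.$$
At least one $g(U_i)$ is within distance $a$ of $A$, so all of $\Gamma$ is within distance $a+\ell$ of $A$. This settles the case $h\ge1$.

Let $h<1$. Since $h\ge 8\ln(2)/n\ge1/n$, we can cover $[0,1]$ by $n$ subintervals of length $h$, overlaps being allowed. If $N$ is the number of indices $i$ such that $U_i$ lies in a given subinterval, then $E[2^{-N}]\le(1-ch/2)^n\le e^{-cnh/2}$. By Markov's inequality and $\ln2\le3/4$,
$$P(N\le cnh/2)\le(2/e)^{cnh/2}\le e^{-cnh/8}\le\varepsilon/n .$$
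Thus, with probability at least $1-\varepsilon$, every subinterval contains $U_i$ for more than $cnh/2$ indices $i$.

On the other hand, for any $A$ as in the statement, the number of indices with $d(g(U_i),A)>b$ is at most
$$\frac{na^q}{b^q}=\frac{cnb}{2\ell}\le\frac{cnh}2 .$$
Each subinterval therefore contains some $U_i$ with $d(g(U_i),A)\le b$. As $g$ is $\ell$-Lipschitz, $d(g(u),A)\le b+\ell h\le F_0$ for all $u\in[0,1]$. $\square$

The rest of the argument is deterministic. It uses the classical formula for the volume of a tube, which we prove for completeness.

**Lemma 3.2.** *For every rectifiable curve $f$ and every $\rho>0$,*
$$\lambda\big(T(\operatorname{Im}f,\rho)\big)\le\alpha_d\rho^d+\alpha_{d-1}\rho^{d-1}\mathscr L(f). \tag{3.3}$$
*Equality holds if $f$ is injective and $\operatorname{reach}(\operatorname{Im}f)\ge\rho$.*

*Proof.* If $|x-x'|=t$, slicing along lines parallel to $x-x'$ gives
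$$\lambda\big(B(x,\rho)\setminus B(x',\rho)\big)=\int_{\{z\in\mathbb R^{d-1}:\,|z|<\rho\}}\min\Big(t,2\sqrt{\rho^2-|z|^2}\Big)\,dz ,$$
read as $\min(t,2\rho)$ when $d=1$. By dominated convergence, this volume is $(\alpha_{d-1}\rho^{d-1}+o(1))\,t$ as $t\to0$.

For $k\ge1$ and $0\le j\le2^k$, let $B_j=B(f(j2^{-k}),\rho)$. The union of these balls is also the union of the pieces
$$B_0,\quad B_1\setminus B_0,\quad\dots,\quad B_{2^k}\setminus B_{2^k-1}.$$
As $k\to\infty$, this union increases to $T(\operatorname{Im}f,\rho)$. The distances between consecutive centers tend to $0$ uniformly, and their sum tends to $\mathscr L(f)$. So the sum of the volumes of the pieces tends to the right-hand side of (3.3). This proves the inequality, with equality whenever the pieces are disjoint for every $k$.

Now let $f$ be injective, and let $K=\operatorname{Im}f$ have reach at least $\rho$. The nearest point map $\pi:T(K,\rho)\to K$ is continuous, by compactness of $K$ and uniqueness of nearest points. Let $y\in T(K,\rho)$ and $x\in K\cap B(y,\rho)$. Every point $z$ of the segment $[x,y]$ belongs to $T(K,\rho)$, and
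$$|\pi(z)-y|\le|\pi(z)-z|+|z-y|\le|x-z|+|z-y|=|x-y|<\rho .$$
The path $\pi([x,y])$ thus joins $x$ to $\pi(y)$ inside $K\cap B(y,\rho)$, and this set is connected. Since $f$ is a homeomorphism onto $K$, the set $f^{-1}(B(y,\rho))$ is an interval. The indices $j$ with $y\in B_j$ are therefore consecutive, and $y$ lies in at most one piece. $\square$

We can now show that a curve which passes near every point of $\Gamma$, and is barely longer than $g$, cannot go far from $\Gamma$.

**Proposition 3.2.** *Let $F>0$, and let $f$ be a curve with $\mathscr L(f)\le\ell+\delta$ and $\sup_{x\in\Gamma}d(x,\operatorname{Im}f)\le F$. Then*
$$\sup_{x\in\operatorname{Im}f}d(x,\Gamma)\le F\left[1+\frac{d\,\alpha_d}{\alpha_{d-1}}+\frac{(d-1)\ell}{r+F}\right]+\delta .$$

*Proof.* Parametrize $f$ by arc length on $[0,L]$, where $L\le\ell+\delta$. Fix $t\in[0,L]$ and put $w=d(f(t),\Gamma)-F$. We may assume that $w>0$.

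If $|t'-t|<w$, then $d(f(t'),\Gamma)>F$. Hence every point of $\Gamma$ is within distance $F$ of one of the two arcs $f([0,t-w])$ and $f([t+w,L])$, where an interval with reversed endpoints is empty. Keep only those arcs which come within distance $F$ of some point of $\Gamma$, and call them $A_1,\dots,A_m$. Then $m\in\{1,2\}$, and their total length is at most $L-mw$.

Set $R=r+F$. The tubes $T(A_j,R)$ cover $T(\Gamma,r)$. If $m=2$, the two nonempty closed sets $\{x\in\Gamma:d(x,A_j)\le F\}$ cover the connected set $\Gamma$. They therefore share a point $z$, and the ball $B(z,r)$ lies in both tubes. For either value of $m$, we get
$$\lambda\big(T(\Gamma,r)\big)+(m-1)\alpha_dr^d\le\sum_{j=1}^m\lambda\big(T(A_j,R)\big).$$
Apply Lemma 3.2, with equality on the left:
$$m\alpha_dr^d+\alpha_{d-1}r^{d-1}\ell\le m\alpha_dR^d+\alpha_{d-1}R^{d-1}(\ell+\delta-mw).$$
Divide by $m\alpha_{d-1}R^{d-1}$, and use $R^p-r^p\le pFR^{p-1}$ for $p=d$ and $p=d-1$. This gives
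$$w\le\frac{d\,\alpha_d}{\alpha_{d-1}}F+\frac1m\left(\frac{(d-1)\ell F}{R}+\delta\right).$$
Since $m\ge1$ and $d(f(t),\Gamma)=F+w$, the proposition follows. $\square$

*End of the proof of Theorem 3.1.* The conclusions of Lemma 3.1 and Proposition 3.1 hold together with probability at least $1-2\varepsilon$. On this event, let $F\ge F_0$. By (3.2), Proposition 3.1 applies to $A=\operatorname{Im}\hat f$ and gives $\sup_{x\in\Gamma}d(x,\operatorname{Im}\hat f)\le F$. Since also $\mathscr L(\hat f)\le\ell+\delta$, Proposition 3.2 applies to $\hat f$. Both one-sided distances are thus bounded by the right-hand side of (3.1). $\square$
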